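\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[sort,comma]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cond}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rbar}{\overline{\mathcal R}}

\title{\Large \sc Escape Routes for Ordering Measures in Inventory Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\cite{hsz:example} showed that an inventory policy of finite long-term average cost can have average expected ordering measures which are not tight. In their example, mass escapes along orders of size zero. This paper determines every Borel set of orders along which mass can escape. It covers diffusion models whose demand rate and variance are Lipschitz, bounded and bounded away from zero, with fixed plus proportional ordering costs and with monotonicity and growth conditions on the holding cost that the original example satisfies. A set can carry escaping mass if and only if it contains arbitrarily distant orders with bounded holding cost per cycle or it passes an explicit packing test. With constant demand and non-random policies, only the first alternative remains. When only the second applies, the test also determines how high the inventory must be driven. For example, with holding cost rate $2|x|$, mass can escape along the orders from $n$ to $n+n^{-\beta}$, $n\in\NN$, exactly when $\beta\ge1$ in the deterministic model and exactly when $\beta>\frac12$ in the drifted Brownian motion model.
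\end{abstract}

\section{Introduction}
This paper determines how far the example of \cite{hsz:example} can be extended. We consider an inventory process on $\RR$ which starts from $0$ and satisfies
\begin{equation}\label{dyn}
X(t)=\int_0^t\mu(X(s))\,ds+\int_0^t\sigma(X(s))\,dW(s)+\sum_{k=1}^\infty I_{\{\tau_k\le t\}}Y_k,\qquad t\ge0.
\end{equation}
Here $W$ is a standard Brownian motion. A policy $(\tau,Y)$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ of its filtration, with $\tau_k\to\infty$, and of $\mathcal F_{\tau_k}$-measurable order sizes $Y_k\ge0$. As in \cite{hsz:example}, several orders may be placed in succession at one time. We identify the $k$th order with the pair $(y_k,z_k)$ of levels just before and just after it, which is a point of $\Rbar=\{(y,z)\in\RR^2:y\le z\}$.

Holding and back-order costs accrue at rate $c_0$, and an order costs $c_1(y,z)=k_1+k_2(z-y)$ with $k_1>0$ and $k_2\ge0$. The long-term average cost and the average expected ordering measures are
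\begin{align*}
J_0(\tau,Y)&=\limsup_{t\to\infty}\frac1t\,\EE\bigg[\int_0^tc_0(X(s))\,ds+\sum_{\tau_k\le t}c_1(y_k,z_k)\bigg],\\
\mu_{1,t}(\Gamma)&=\frac1t\,\EE\bigg[\sum_{\tau_k\le t}I_\Gamma(y_k,z_k)\bigg],\qquad\Gamma\in\mathcal B(\Rbar).
\end{align*}
Throughout, we write
$$h=1+c_0\qquad\text{and}\qquad G(x)=\int_0^xh(u)\,du.$$

\begin{cond}\label{cond}
There is a constant $K\ge1$ for which the following hold.
\begin{description}
\item[(a)] The functions $\mu$ and $\sigma$ are Lipschitz, and $-\mu$ and $\sigma^2$ take values in $[1/K,K]$.
\item[(b)] The function $c_0\ge0$ is continuous, nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$ and tends to $\infty$ at $\pm\infty$. Moreover, $h(x+u)\le K\max(1,|u|)^Kh(x)$ for all $x,u\in\RR$.
\item[(c)] $k_2x\le Kh(x)$ for all $x\ge0$.
\end{description}
\end{cond}

For instance, $c_0(x)=|x|^p$ is allowed for every $p\ge1$, and for every $p>0$ when $k_2=0$.

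The measures $\mu_{1,t}$ arise in the linear programming approach to singular and impulse control; see \cite{ks}. \cite{hsz:weak} use them to prove optimality of $(s,S)$ policies, by an argument that avoids assuming their tightness. Orders at distant levels are also an obstacle to verification arguments, where they are handled by comparison with policies having bounded order-up-to levels; see \cite{hyz} and \cite{hsz:diffusion}.

\cite{hsz:example} show that tightness can indeed fail at finite cost. They take $c_0(x)=2|x|$, $k_2=1$ and $\mu=-1$, first with $\sigma=0$ and then with $\sigma=1$. In both cases the policy places many orders of size $0$ at levels of order $\sqrt t$. Their Remark 2.2 adds that suitably small positive orders would serve as well. This leaves open how small the orders must be, where they can be located, and whether the answers are the same for the two kinds of demand. We formulate these questions as follows.

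\begin{defn}\label{route}
For $\Gamma\in\mathcal B(\Rbar)$, put $\Gamma_R=\Gamma\setminus[-R,R]^2$. A policy \emph{loses mass along} $\Gamma$ if
\begin{equation}\label{loss}
\lim_{R\to\infty}\limsup_{t\to\infty}\mu_{1,t}(\Gamma_R)>0.
\end{equation}
It does so \emph{below} a function $\ell(\cdot)$ if \eqref{loss} holds with $\Gamma_R\cap\{z\le\ell(t)\}$ in place of $\Gamma_R$. It \emph{persistently loses mass $m$ along} $\Gamma$ if $\liminf_{t\to\infty}\mu_{1,t}(\Gamma_R)\ge m$ for every $R$. The set $\Gamma$ is an \emph{escape route} if some policy with $J_0(\tau,Y)<\infty$ loses mass along it.
\end{defn}

Thus $\{\mu_{1,t}\}$ is tight as $t\to\infty$ precisely when no mass is lost along $\Rbar$, and the known example shows that the diagonal is an escape route. Our purpose is to characterize all escape routes, with no regularity assumption on $\Gamma$. This also identifies the bounded continuous functions $F\ge0$ for which one may always pass to the limit in $\int F\,d\mu_{1,t}$.

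There are exactly two mechanisms. The first is that of the known example: a distant order which adds only a bounded holding cost is repeated many times. Section~\ref{det-sec} shows that nothing else is possible in the deterministic model. In the second, the manager occasionally climbs a long ladder of different orders and relies on the fluctuations of demand to use each rung several times. Most of the resulting holding cost is paid long after the orders are counted. Section~\ref{diff-sec} gives a packing test which decides when this works and proves that no policy can do better. Section~\ref{ex-sec} evaluates the test in the original Brownian model.

\section{Deterministic Demand Rate Model}\label{det-sec}
In this section $\mu=-1$, $\sigma=0$, policies are non-random and the inventory level is denoted by $x(t)$. After an order $(y,z)$, the time needed to return to $y$ plus the holding cost incurred meanwhile equals $G(z)-G(y)$. The relevant property of a set $\Gamma$ is therefore:
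\begin{description}
\item[(C)] $G(z)-G(y)$ is bounded on some unbounded subset of $\Gamma$.
\end{description}
When (C) fails,
\begin{equation}\label{notC}
\lim_{R\to\infty}\ \inf_{(y,z)\in\Gamma_R}[G(z)-G(y)]=\infty.
\end{equation}
When (C) holds, take a sequence in $\Gamma$ which tends to infinity and along which $G(z)-G(y)$ is bounded. Its order sizes are bounded because $h\ge1$. Hence $|y|\to\infty$, and then the sizes tend to $0$ because $h(\pm\infty)=\infty$. Repeating each term sufficiently often gives orders $(\hat y_j,\hat z_j)\in\Gamma$ with
\begin{equation}\label{cheap}
|\hat y_j|\to\infty,\quad G(\hat y_j)=o(2^j),\quad\hat z_j-\hat y_j\to0,\quad\sup_j\,[G(\hat z_j)-G(\hat y_j)]<\infty.
\end{equation}

\begin{defn}[{\em Round trips}]\label{trip}
A \emph{round trip with $n$ repetitions of} $(y,z)$ moves the inventory from $0$ to $y$, places the order $(y,z)$ a total of $n$ times, waiting after each for the level to return to $y$, and then moves the inventory to $0$. An upward move is made by a single order and a downward move by waiting. A \emph{sub-cycle} consists of the order $(0,1)$ followed by a wait until the level is $0$.
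\end{defn}

\begin{thm}\label{det}
Assume Condition~\ref{cond}(b). In the deterministic model, $\Gamma\in\mathcal B(\Rbar)$ is an escape route if and only if {\rm(C)} holds. In that case, for each $m>0$, some finite-cost policy persistently loses mass $m$ along $\Gamma$. Furthermore, every finite-cost policy satisfies $\sup_{s\le t}|G(x(s))|=O(t)$.
\end{thm}

\begin{proof}
For a finite-cost policy, choose $A$ such that $\int_0^th(x(u))\,du\le At$ for $t\ge1$. The chain rule gives
\begin{equation}\label{chain}
\sum_{\tau_k\le s}[G(z_k)-G(y_k)]=G(x(s))+\int_0^sh(x(u))\,du.
\end{equation}
For each $t\ge1$ there is some $s\in[t,2t]$ with $h(x(s))\le2A$. Setting $B=\max\{G(x):h(x)\le2A\}$, we obtain
$$\sum_{\tau_k\le t}[G(z_k)-G(y_k)]\le B+2At.$$
If (C) fails, this bound and \eqref{notC} show that no mass is lost along $\Gamma$. The bound and \eqref{chain} also give $-At\le G(x(s))\le B+2At$ for $s\le t$, which is the last assertion.

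Now assume (C). We use the doubling scheme of \cite{hsz:example}. Let cycle $j$ consist of $2^j$ sub-cycles followed by a round trip with $n_j=\lceil4m2^j\rceil$ repetitions of $(\hat y_j,\hat z_j)$. By \eqref{cheap} and the inequality $|\hat y_j|\le|G(\hat y_j)|$, this round trip takes time $o(2^j)$ and costs $O(2^j)$. So cycle $j$ ends at time $(2+o(1))2^j$, the cost up to that time is $O(2^j)$, and the long-term average cost is finite. For fixed $R$ and for $t$ in cycle $j+1$ with $j$ large, $\mu_{1,t}(\Gamma_R)\ge n_j/t\ge m-o(1)$.
\end{proof}

For $c_0(x)=2|x|$, an escape route must therefore contain distant orders of size $O(1/|y|)$. Also, no finite-cost policy goes beyond levels $O(\sqrt t)$ by time $t$, so the mass in the deterministic example of \cite{hsz:example} escapes at the fastest possible rate.

\section{Diffusion Model}\label{diff-sec}
We return to \eqref{dyn}, assume Condition~\ref{cond} and fix $\Gamma\in\mathcal B(\Rbar)$. The letter $C$ denotes constants which depend only on the model.

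To motivate the test, suppose an order $(y,z)$ of size $\delta$ is repeated at each visit to $y$ until the inventory first reaches $z+b$, where $b\le1$. Roughly $1+b/\delta$ orders are placed, and each is followed by a mean wait of order $b\delta$. The holding cost per order thus stays bounded for margins $b$ up to about $1/(\delta h(z))$.

\begin{defn}[{\em The packing test}]\label{pack}
The \emph{margin}, \emph{window} and \emph{weight} of an order $(y,z)$ with $y\ge0$ are
$$b=\min\Big\{1,\frac1{(z-y)h(z)}\Big\},\qquad V=[y,z+b],\qquad w=1+h(z)b^2,$$
with $b=1$ when $y=z$. A \emph{packing} of an interval in $[0,\infty)$ is a finite family of orders from $\Gamma$ whose windows lie in that interval and have disjoint interiors. Let $N(x)$ be the supremum of the total weights of the packings of $[0,x]$, and define
$$D(\ell)=\sup_{0\le x\le\ell}\frac{N(x)}{h(x)},\qquad D(\infty)=\lim_{\ell\to\infty}D(\ell).$$
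\end{defn}

\begin{thm}\label{main}
Assume Condition~\ref{cond} and let $\Gamma\in\mathcal B(\Rbar)$.
\begin{description}
\item[(a)] $\Gamma$ is an escape route if and only if {\rm(C)} holds or $D(\infty)=\infty$.
\item[(b)] If $\Gamma$ is an escape route, then for each $m>0$ some finite-cost policy persistently loses mass $m$ along $\Gamma$.
\item[(c)] Suppose {\rm(C)} fails and let $\ell:(0,\infty)\to[0,\infty)$. Some finite-cost policy loses mass along $\Gamma$ below $\ell(\cdot)$ if and only if
$$\limsup_{t\to\infty}\frac{D(\ell(t))}t>0.$$
In particular, this is impossible when $\ell(t)=O(t)$.
\end{description}
\end{thm}

\begin{proof}
The argument is divided among the results below. Proposition~\ref{necessity} gives a bound valid for every finite-cost policy, which yields necessity in (a) and (c). Proposition~\ref{persistent} constructs the policies needed for (a) and (b), and Proposition~\ref{below} constructs those needed for (c). The last assertion of (c) follows from Lemma~\ref{Nfacts}.
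\end{proof}

We start with some elementary properties of the test. Definition~\ref{pack} gives $h(z)|V|\ge1$ and $(z-y)h(z)b\le1$. Hence
\begin{equation}\label{weights}
w\le2h(z),\qquad w\le2h(z)|V|,\qquad w\le1+\frac b{z-y}=\frac{|V|}{z-y},
\end{equation}
and the last inequality is an equality when $b<1$. Since $(z-y)h(z)\ge G(z)-G(y)$ for $y\ge0$, \eqref{notC} shows that
\begin{equation}\label{bsmall}
\text{if (C) fails, then $b\to0$ uniformly over $(y,z)\in\Gamma$ as $y\to\infty$.}
\end{equation}

\begin{lem}\label{Nfacts}
The function $N$ is finite, and $D(\ell+2)\le D(\ell)+6$ for all $\ell\ge0$. If {\rm(C)} fails, then $D(\ell)=o(\ell)$ as $\ell\to\infty$.
\end{lem}

\begin{proof}
Let $0\le R\le x$. A packing of $[0,x]$ splits into a packing of $[0,R]$, a packing of $[R,x]$ and at most one further order. By \eqref{weights},
$$N(x)\le N(R)+2(1+x-R)h(x).$$
Taking $R=0$ and $R=\ell$ proves the first two claims. Suppose (C) fails and let $\epsilon\in(0,1)$. Choose $R$ so that $b\le\epsilon$ for the orders of $\Gamma$ with $y\ge R$. These orders have $w=bh(z)|V|\le\epsilon h(z)|V|$, so the same splitting gives $N(x)\le N(R)+(2+\epsilon x)h(x)$.
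\end{proof}

The bound for arbitrary policies uses It\^o's formula with a suitable test function, in the manner of the lower bound method of \cite{hst}. For $\epsilon\in(0,1)$, call $\phi:\RR\to[0,\infty)$ an \emph{$\epsilon$-slope} if
$$\phi\le K\epsilon h\qquad\text{and}\qquad\phi+\epsilon G\ \text{ is nondecreasing}.$$
A supremum of $\epsilon$-slopes is an $\epsilon$-slope, and so is the minimum of an $\epsilon$-slope and a positive constant.

\begin{lem}\label{ito}
For every policy, every $\epsilon$-slope $\phi$ and every $s>0$,
$$\EE\bigg[\sum_{\tau_k\le s}\int_{y_k}^{z_k}\phi\bigg]\le\EE\bigg[\int_0^{X(s)^+}\phi\bigg]+2K^2\epsilon\,\EE\bigg[\int_0^sh(X(u))\,du\bigg].$$
\end{lem}

\begin{proof}
By truncation and monotone convergence, we may assume $\phi$ is bounded. The function $f(x)=\int_0^x\phi$ is a difference of convex functions, and $f''(dx)\ge-\epsilon h(x)\,dx$. Apply the It\^o--Tanaka and occupation times formulas \cite[Chapter VI, \S1]{ry} between successive orders. This gives
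\begin{align*}
f(X(s))\ge{}&\sum_{\tau_k\le s}[f(z_k)-f(y_k)]+\int_0^s(\sigma\phi)(X(u))\,dW(u)\\
&+\int_0^s\big(\mu\phi-\tfrac12\epsilon\sigma^2h\big)(X(u))\,du.
\end{align*}
The stochastic integral has mean zero, the last integrand is at least $-2K^2\epsilon h(X(u))$, and $f(x)\le f(x^+)$.
\end{proof}

The main step is to find a slope which counts every distant order of $\Gamma$ and whose integral is controlled by the packing test.

\begin{prop}\label{slope}
Suppose {\rm(C)} fails and let $\epsilon\in(0,1)$. There are finite constants $R$ and $C_\epsilon$ such that, for each $\ell\in[0,\infty]$, some $\epsilon$-slope $\phi$ satisfies
\begin{align}
\int_y^z\phi&\ge1&&\text{for all $(y,z)\in\Gamma_R$ with $z\le\ell$},\label{counts}\\
\int_0^x\phi&\le C_\epsilon(1+D(\ell))h(x)&&\text{for all $x\ge0$}.\label{growth}
\end{align}
\end{prop}

\begin{proof}
Put $a=6K$. By \eqref{bsmall}, there is $R_0\ge1$ such that $h(R_0)^{-1/2}\le\epsilon/a$ and every order of $\Gamma$ with $y\ge R_0$ has $b\le\epsilon/a$. Writing $\delta=z-y$, each such order satisfies $\delta bh(z)=1$.

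For $\xi\ge R_0$ and $0<r\le\epsilon/a$, define the bump
$$\phi_{\xi,r}(x)=h(\xi)\,\big(ar-\epsilon(x-\xi-ar)^+\big)^+\,I_{\{x\ge\xi-ar\}}.$$
It equals $arh(\xi)$ on $[\xi-ar,\xi+ar]$. It vanishes to the left of $\xi-1$, and elsewhere it is at most $\epsilon h(\xi)\le K\epsilon h(x)$. It decreases only to the right of $\xi$, at rate $\epsilon h(\xi)\le\epsilon h(x)$. Thus it is an $\epsilon$-slope, and
\begin{equation}\label{mass}
\int_\RR\phi_{\xi,r}=a^2\Big(2+\frac1{2\epsilon}\Big)h(\xi)r^2.
\end{equation}
We treat three classes of orders of $\Gamma$ in turn.

\smallskip
\emph{Small orders: $y\ge R_0$ and $\delta\le b$.} These have $b\le|V|\le2b$. By Vitali's covering argument, there is a countable subfamily with disjoint windows such that the window $V$ of every small order meets a selected window $V'$ with $|V|\le2|V'|$. (Group the windows by dyadic length and, starting from the longest group, add a maximal disjoint family from each.) To each selected order $(y',z')$, with margin $b'$, assign the bump with $(\xi,r)=(z',b')$.

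If $V$ meets $V'$ as above, then $b\le|V|\le4b'$. Every point of $V$ is therefore within $6b'\le ab'\le1$ of $z'$. On $[y,z]$ we get
$$\phi_{z',b'}=ab'h(z')\ge bh(z)=\frac1\delta,$$
so $\int_y^z\phi_{z',b'}\ge1$. The selected windows with $z'\le x$ are disjoint subsets of $[0,x+1]$. Hence these bumps satisfy
\begin{equation}\label{budget}
\sum_{\xi\le x}h(\xi)r^2\le N(x+1),\qquad x\ge0.
\end{equation}

\smallskip
\emph{Large orders: $y\ge R_0$ and $\delta>b$.} For $i\in\NN$, let $\xi_i=\inf\{x\ge0:N(x)\ge i\}$. Whenever $R_0\le\xi_i<\infty$, take the bump with $(\xi,r)=(\xi_i,h(\xi_i)^{-1/2})$. Each has $h(\xi)r^2=1$, and $\xi_i\le x$ implies $i\le N(x+1)$. So this family also satisfies \eqref{budget}.

Let $(y,z)$ be a large order. Adding it to a packing of $[0,y]$ shows that $N(z+b)\ge N(y)+1$. For $i=\lfloor N(y)\rfloor+1$, the point $\xi=\xi_i$ therefore lies in $[y,z+b]$. Its bump equals $a/r$ within distance $ar$ of $\xi$. If $\xi\le z-1$, then $[\xi,\xi+r]\subset[y,z]$ and $\int_y^z\phi_{\xi,r}\ge a$.

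Otherwise $|\xi-z|\le1$. The number $r_z=h(z)^{-1/2}=\sqrt{\delta b}$ then satisfies $r/K\le r_z\le Kr$ and $b<r_z<\delta$. Choose a subinterval of $[y,z]$ of length $r_z$ which contains $\min(\xi,z)$. All of its points are within $2r_z\le ar$ of $\xi$, so $\int_y^z\phi_{\xi,r}\ge ar_z/r\ge1$.

\smallskip
\emph{Orders with $y<R_0$.} Put $R_1=R_0+K/\epsilon$ and
$$\phi_0(x)=\epsilon\int_x^{x+1}h(u)I_{\{u\le R_1+1\}}\,du.$$
This is an $\epsilon$-slope which vanishes to the right of $R_1+1$, and $\phi_0\ge\epsilon h/K$ on $(-\infty,R_1]$. If $z>R_1$, then $\int_y^z\phi_0\ge\epsilon(R_1-R_0)/K=1$. If $z\le R_1$, then $\int_y^z\phi_0\ge\epsilon[G(z)-G(y)]/K$. By \eqref{notC}, we can fix $R$ so that the last quantity is at least $1$ on $\Gamma_R$.

\smallskip
Now let $\phi$ be the supremum of $\phi_0$ and of all the chosen bumps with $\xi\le\ell+1$. The bump used above for an order $(y,z)$ always had $\xi\le z+1$, so \eqref{counts} holds. Only bumps with $\xi\le\min(x,\ell)+1$ contribute to $\int_0^x\phi$. By \eqref{mass} and \eqref{budget},
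$$\int_0^x\phi\le\int_0^\infty\phi_0+2a^2\Big(2+\frac1{2\epsilon}\Big)N\big(\min(x,\ell)+2\big).$$
Finally, Lemma~\ref{Nfacts} gives $N(\min(x,\ell)+2)\le D(\ell+2)h(x+2)\le K^2(D(\ell)+6)h(x)$. This proves \eqref{growth}.
\end{proof}

\begin{prop}\label{necessity}
Suppose {\rm(C)} fails. Consider a finite-cost policy and choose $A$ such that $\EE[\int_0^th(X(u))\,du]\le At$ for $t\ge1$. With $\epsilon$, $R$ and $C_\epsilon$ as in Proposition~\ref{slope}, for all $t\ge1$ and $\ell\in[0,\infty]$,
\begin{equation}\label{key}
\mu_{1,t}(\Gamma_R\cap\{z\le\ell\})\le2AC_\epsilon\,\frac{1+D(\ell)}t+4K^2A\epsilon.
\end{equation}
Consequently, the policy loses no mass along $\Gamma$ if $D(\infty)<\infty$, and it loses none along $\Gamma$ below $\ell(\cdot)$ if $D(\ell(t))=o(t)$.
\end{prop}

\begin{proof}
There is some $s\in[t,2t]$ with $\EE[h(X(s))]\le2A$. Apply Lemma~\ref{ito} at time $s$ to the slope of Proposition~\ref{slope}. By \eqref{counts}, the left-hand side is at least $t\mu_{1,t}(\Gamma_R\cap\{z\le\ell\})$. By \eqref{growth}, the right-hand side is at most $2AC_\epsilon(1+D(\ell))+4K^2A\epsilon t$. This is \eqref{key}. For the two consequences, take $\ell=\infty$ or $\ell=\ell(t)$, let $t\to\infty$ and then let $\epsilon\to0$.
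\end{proof}

We turn to the constructions. Let $X_0$ be the diffusion without orders and let $\rho_y$ be its hitting time of $y$. A subscript on $\PP$ or $\EE$ indicates its starting point.

\begin{lem}\label{est}
The following estimates hold.
\begin{description}
\item[(a)] For $y\le z$, $\EE_z[\rho_y]\le K(z-y)$ and $\EE_z[\int_0^{\rho_y}h(X_0(s))\,ds]\le C[G(z)-G(y)]$.
\item[(b)] For $z\ge0$, $\EE_z[h(\sup_tX_0(t))]\le Ch(z)$.
\item[(c)] For $y<z<v\le z+1$, the probability $q=\PP_z(\rho_v<\rho_y)$ is continuous in $v$, and
$$\frac{v-y}{z-y}\le\frac1q\le e^{2K^2}\frac{v-y}{z-y},\qquad\EE_z[\rho_y\wedge\rho_v]\le2K^3(z-y)(v-z).$$
\end{description}
\end{lem}

\begin{proof}
The scale function $S$ satisfies $(\log S')'=-2\mu/\sigma^2\in[2/K^2,2K^2]$. The first bound in (a) follows from optional stopping, since $\mu\le-1/K$. By Proposition 2.5 of \cite{hsz:diffusion} and Fubini's theorem, the second expectation equals
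$$\int_y^z\int_u^\infty\frac{2h(v)}{\sigma^2(v)}\,\frac{S'(u)}{S'(v)}\,dv\,du.$$
The inner integral is at most $Ch(u)$ by Condition~\ref{cond}(b), because $S'(u)/S'(v)\le e^{-2(v-u)/K^2}$.

The process $\exp(2X_0/K^2)$ is a supermartingale, so $\PP_z(\sup_tX_0(t)\ge z+u)\le e^{-2u/K^2}$. Together with Condition~\ref{cond}(b), this gives (b).

For (c), write $\psi(u)=[S(y+u)-S(y)]/u=\int_0^1S'(y+us)\,ds$. Then
$$q=\frac{S(z)-S(y)}{S(v)-S(y)}=\frac{z-y}{v-y}\,\chi,\qquad\chi=\frac{\psi(z-y)}{\psi(v-y)}\in\big[e^{-2K^2(v-z)},1\big].$$
This proves the assertions about $q$. By optional stopping, the mean exit time is at most $K[z-y-q(v-y)]=K(z-y)(1-\chi)\le2K^3(z-y)(v-z)$.
\end{proof}

All of our policies have the two-phase form used in \cite{hsz:example}, except that the second phase is carried out only with a prescribed probability. A \emph{detour} is an ordering rule which starts at level $0$, uses only the Brownian increments after its start, and ends at level $0$ at a stopping time, with finite expected duration and cost.

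\begin{defn}[{\em The policy with detours}]\label{policy}
Let $\mathcal D_j$ be detours and let $p_j\in[0,1]$, $j\in\NN$. No order is placed before time $1$. The pair $(X_0(\frac12),X_0(1))$ has a density. Evaluating at $X_0(\frac12)$ its conditional distribution function given $X_0(1)$ therefore produces a uniform random variable independent of $X_0(1)$. Use this variable to generate independent coins, the $j$th of which shows heads with probability $p_j$.

At time $1$, place orders of size $1$ until the level is positive, and then wait until it is $0$. After this start-up, run cycles $j=1,2,\ldots$. Phase 1 of cycle $j$ consists of $2^j$ sub-cycles. Phase 2 consists of $\mathcal D_j$ if the $j$th coin shows heads, and is empty otherwise.
\end{defn}

The coins are $\mathcal F_1$-measurable, so the policy needs no external randomization. Define
\begin{align*}
\kappa_j(t)&=p_j\,\EE[\text{cost of $\mathcal D_j$ during its first $t$ units of time}],\\
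\nu_j(B)&=p_j\,\EE[\text{number of orders in $B$ during the first $2^j$ units of time of $\mathcal D_j$}].
\end{align*}

\begin{prop}\label{glue}
Suppose that $\sum_jp_j<\infty$ or that the expected duration of $\mathcal D_j$ is $o(2^j)$. Suppose also that, for some $A<\infty$,
\begin{equation}\label{kappa}
\sum_{j:\,2^j\le t}\kappa_j(t)\le At,\qquad t\ge2.
\end{equation}
Then the policy of Definition~\ref{policy} has finite cost, and for all large $j$,
\begin{equation}\label{visible}
t\mu_{1,t}(B)\ge\tfrac12\nu_j(B),\qquad t\ge4K2^j,\quad B\in\mathcal B(\Rbar).
\end{equation}
In particular, it persistently loses mass $m$ along $\Gamma$ provided that, for each $R$,
\begin{equation}\label{enough}
\nu_j(\Gamma_R)\ge16Km2^j\quad\text{for all large $j$}.
\end{equation}
\end{prop}

\begin{proof}
The start-up has finite expected cost by Lemma~\ref{est}(a), since $X_0(1)$ has moments of all orders. The sub-cycles are identically distributed, and each is independent of the past at its start. Let $n(t)$ be the number of them begun by time $t$. Deleting the start-up and the detours can only increase this number, so the elementary renewal theorem gives $\EE[n(t)]\le C(1+t)$. By Wald's identity, the expected cost of these sub-cycles is at most $C\EE[n(t)]$.

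Let $\theta_j$ be the time at which Phase 1 of cycle $j$ ends. This time, the $j$th coin and the Brownian increments after $\theta_j$ are independent. The expected cost of the detours up to time $t$ is thus at most $\sum_j\PP(\theta_j\le t)\kappa_j(t)$. The terms with $2^j\le t$ sum to at most $At$. For $2^j>t$, \eqref{kappa} gives $\kappa_j(t)\le\kappa_j(2^j)\le A2^j$. Since $\sum_j2^jI_{\{\theta_j\le t\}}\le n(t)$, these terms sum to at most $A\EE[n(t)]$. Hence the long-term average cost is finite.

The time $\theta_j$ is made up of the start-up, $2^{j+1}-2$ sub-cycles and the earlier detours. Under either hypothesis, the time spent in those detours, divided by $2^j$, tends to $0$ in probability; when $\sum_jp_j<\infty$, this is because only finitely many detours occur almost surely. By the law of large numbers, $\theta_j/2^j\to2\EE_1[\rho_0]\le2K$ in probability. So $\PP(\theta_j\le3K2^j)\ge\frac12$ for large $j$, and independence yields \eqref{visible}. For the final assertion, choose $j$ such that $4K2^j\le t<8K2^j$.
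\end{proof}

The next result turns a heavy packing into a detour, which we call a ladder.

\begin{prop}\label{ladder}
Let $R\ge0$ be such that $b<1$ for every order of $\Gamma$ with $y\ge R$. Let $\ell<\infty$ satisfy $D(\ell)\ge4N(R)+8$, and let $0<T\le D(\ell)$. Then there are a detour and numbers
$$H\ge\tfrac12h(R)\qquad\text{and}\qquad g\ge\frac{H\sqrt{TD(\ell)}}{12K^2}$$
with the following properties.
\begin{description}
\item[(a)] The expected number of orders in $\Gamma\cap[R,\ell]^2$ during its first $T$ units of time is at least $g/2$.
\item[(b)] For each $t\ge0$, the expected cost during its first $t$ units of time is at most $C[g+H(1+t)]$.
\end{description}
\end{prop}

\begin{proof}
Choose $x\le\ell$ and a packing of $[0,x]$ of weight at least $\frac12D(\ell)h(x)$. Discard the orders with $y<R$. As in Lemma~\ref{Nfacts}, this removes weight at most $N(R)+2h(x)$, so at least $\frac14D(\ell)h(x)$ remains. Group the remaining orders according to the number $H\in\{1,2,4,\ldots\}$ for which $H\le h(z)<2H$. The values of $H$ that occur sum to at most $2h(x)$. Hence one group has total weight
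$$Q\ge\tfrac18HD(\ell),$$
and its value of $H$ is at least $h(R)/2$. List its orders from left to right as $(y_i,z_i)$, $1\le i\le n$, with sizes $\delta_i$, margins $b_i$ and weights $w_i=1+b_i/\delta_i$.

For a parameter $\lambda\in(0,1]$, put $v_i=z_i+\lambda b_i$ and note that $v_i\le y_{i+1}$. The ladder has $n$ stages. Stage $i$ begins with an order from the current level up to $y_i$. The order $(y_i,z_i)$ is then placed, and it is repeated at every return to $y_i$ until the inventory reaches $v_i$. After stage $n$, the manager waits until the level is $0$.

The numbers $M_i$ of uses of $(y_i,z_i)$ are independent and geometric. By Lemma~\ref{est}(c), their means $g_i\ge1$ satisfy
\begin{equation}\label{gi}
\lambda w_i\le g_i\le e^{2K^2}\frac{v_i-y_i}{\delta_i}.
\end{equation}
Let $g=\sum_ig_i$, so that $g\ge\lambda Q$. The product $\lambda g$ is continuous in $\lambda$, tends to $0$ as $\lambda\to0$, and is at least $Q\ge HT/8$ at $\lambda=1$. Fix $\lambda$ such that
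$$\lambda g=\frac{HT}{16K^3}.$$
Then $g^2\ge\lambda gQ\ge H^2TD(\ell)/(128K^3)$, which gives the asserted bound on $g$.

Let $\Theta$ be the total duration of the $n$ stages. Wald's identity, Lemma~\ref{est}(c) and the relation $\delta_ib_i=1/h(z_i)\le1/H$ yield
$$\EE[\Theta]\le\sum_{i=1}^n2K^3\lambda\delta_ib_ig_i\le\frac{2K^3\lambda g}H=\frac T8.$$
The sum $M=\sum_iM_i$ has mean $g$. Since $\operatorname{Var}(M_i)\le g_i^2$, it also has $\EE[M^2]\le2g^2$. By the Cauchy--Schwarz and Markov inequalities, $\EE[MI_{\{\Theta>T\}}]\le(2g^2/8)^{1/2}=g/2$. This proves (a).

The expected number of all orders in the ladder is $n+g\le2g$. By \eqref{gi}, their expected total size is at most $(1+e^{2K^2})v_n$. We have $h(v_n)\le2KH$, so Condition~\ref{cond}(c) gives $k_2v_n\le2K^2H$. The expected ordering cost is therefore at most $C(g+H)$.

The level is nonnegative throughout the ladder and does not exceed $v_n$ before the final wait. By Lemma~\ref{est}(b), the expected holding cost rate is at all times at most $Ch(v_n)\le2KCH$. This proves (b). Finally, Lemma~\ref{est}(a) shows that the total duration and cost have finite means, so the ladder is a detour.
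\end{proof}

It remains to choose the detours and their probabilities.

\begin{prop}\label{persistent}
If {\rm(C)} holds or $D(\infty)=\infty$, then for each $m>0$ some finite-cost policy persistently loses mass $m$ along $\Gamma$.
\end{prop}

\begin{proof}
We verify the hypotheses of Proposition~\ref{glue}, including \eqref{enough}.

Suppose (C) holds. Take $p_j=1$, and let $\mathcal D_j$ be the round trip with $\lceil32Km2^j\rceil$ repetitions of the order $(\hat y_j,\hat z_j)$ in \eqref{cheap}. By Lemma~\ref{est}(a), its expected cost is $O(2^j)$ and its expected duration is $o(2^j)$. The first fact gives \eqref{kappa}. By the second, for large $j$ the trip ends within time $2^j$ with probability at least $\frac12$, which gives \eqref{enough}.

Suppose next that (C) fails and $D(\infty)=\infty$. In view of \eqref{bsmall}, for large $j$ we may apply Proposition~\ref{ladder} with $R=j$, $T=2^j$ and a level $\ell_j$ such that
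$$D(\ell_j)\ge\max\{j^42^j,\ 4N(j)+8\}.$$
Let $\mathcal D_j$ be the resulting ladder, with numbers $g_j$ and $H_j$, and set $p_j=32Km2^j/g_j$. The lower bound on $g_j$ gives $p_jH_j\le Cm/j^2$. Thus the $p_j$ are summable and are at most $1$ for large $j$. Put $p_j=0$ for the finitely many remaining indices. Proposition~\ref{ladder}(b) yields
$$\kappa_j(t)\le Cm\big[2^j+j^{-2}(1+t)\big],$$
so \eqref{kappa} holds. Proposition~\ref{ladder}(a) yields $\nu_j(\Gamma\cap[j,\ell_j]^2)\ge16Km2^j$ for large $j$, so \eqref{enough} holds.
\end{proof}

\begin{prop}\label{below}
If {\rm(C)} fails and $\limsup_{t\to\infty}D(\ell(t))/t>0$, then some finite-cost policy loses mass along $\Gamma$ below $\ell(\cdot)$.
\end{prop}

\begin{proof}
Fix $\eta\in(0,1]$ such that $D(\ell(t))\ge\eta t$ for arbitrarily large $t$. Choose $R_i\to\infty$ such that $h(R_i)\ge24K^22^i$ and such that $b<1$ for the orders of $\Gamma$ with $y\ge R_i$.

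We construct ladders inductively. Choose $t_i$, and define the integer $j_i$ by $4K2^{j_i}\le t_i<8K2^{j_i}$, so that
\begin{itemize}
\item $D(\ell(t_i))\ge\max\{\eta t_i,\ 4N(R_i)+8\}$;
\item $j_i>j_{i-1}$, where $j_0=0$; and
\item $2^{j_i}$ exceeds the sum of the total expected costs of the ladders already constructed.
\end{itemize}
Let $\mathcal D_{j_i}$ be the ladder of Proposition~\ref{ladder} for $R_i$, $\ell(t_i)$ and $T=\eta2^{j_i}$, with numbers $g$ and $H$. Set $p_{j_i}=T/g$. Since $g\ge HT/(12K^2)$, we have $p_{j_i}H\le12K^2$ and hence $p_{j_i}\le2^{-i}$. Set all other $p_j$ equal to $0$.

For $2^{j_i}\le t<2^{j_{i+1}}$, the earlier ladders contribute at most $2^{j_i}\le t$ to the sum in \eqref{kappa}, and $\kappa_{j_i}(t)\le Ct$ by Proposition~\ref{ladder}(b). So Proposition~\ref{glue} applies and the cost is finite. By \eqref{visible} and Proposition~\ref{ladder}(a), for all large $i$,
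\[\mu_{1,t_i}\big(\Gamma\cap[R_i,\ell(t_i)]^2\big)\ge\frac{\eta2^{j_i}}{4t_i}\ge\frac\eta{32K}.\qedhere\]
\end{proof}

Theorem~\ref{main} is now proved. Its first consequence states which limits survive the lack of tightness.

\begin{cor}\label{testfn}
Assume Condition~\ref{cond} and let $F\ge0$ be bounded and continuous on $\Rbar$. The following are equivalent.
\begin{description}
\item[(a)] For every finite-cost policy and every sequence $t_n\to\infty$ along which $\mu_{1,t_n}$ converges vaguely to some $\mu_1$, we have $\int F\,d\mu_{1,t_n}\to\int F\,d\mu_1$.
\item[(b)] For every $\epsilon>0$, the set $\Gamma=\{F\ge\epsilon\}$ fails {\rm(C)} and has $D(\infty)<\infty$.
\end{description}
\end{cor}

\begin{proof}
The total mass of $\mu_{1,t}$ is at most $J_0(\tau,Y)/k_1+o(1)$, so vaguely convergent subsequences exist. Along such a sequence, the convergence in (a) is equivalent to
$$\lim_{R\to\infty}\limsup_{n\to\infty}\int_{\Rbar\setminus[-R,R]^2}F\,d\mu_{1,t_n}=0.$$
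Under (b), Theorem~\ref{main}(a) bounds this limit by $\epsilon J_0(\tau,Y)/k_1$ for each $\epsilon>0$. If (b) fails for some $\epsilon$, Theorem~\ref{main}(b) with $m=1$ provides a finite-cost policy for which the limit is at least $\epsilon$ along every sequence.
\end{proof}

The second consequence decides when a minimum order quantity restores tightness. Its proof uses the simplest ladder, in which each rung is used once.

\begin{cor}\label{moq}
Assume only parts (a) and (b) of Condition~\ref{cond}. If $\liminf_{x\to\infty}c_0(x)/x>0$, then $\{\mu_{1,t}\}$ is tight as $t\to\infty$ for every finite-cost policy whose orders have size at least $1$. Otherwise, for each $m>0$, some finite-cost policy whose orders all have size exactly $1$ persistently loses mass $m$.
\end{cor}

\begin{proof}
Propositions~\ref{necessity} and \ref{glue} do not use Condition~\ref{cond}(c). The set $\Gamma=\{z-y\ge1\}$ fails (C), and \eqref{weights} gives $N(x)\le x$. In the first case, therefore, $D(\infty)<\infty$ and Proposition~\ref{necessity} applies.

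In the second case, choose positive integers $n_j$ with $h(n_j)/n_j\le j^{-2}2^{-j}$. Let $\mathcal D_j$ place $n_j$ orders of size $1$ at once and then wait until the level is $0$. Put $p_j=32Km2^j/n_j$ when this number is at most $1$, and $p_j=0$ otherwise. Then $p_j\le p_jh(n_j)\le32Km/j^2$. Lemma~\ref{est}(b) gives $\kappa_j(t)\le Cp_j[n_j+h(n_j)t]$, so \eqref{kappa} holds. For fixed $R$ and large $j$, at least half of the $n_j$ orders lie in $\Gamma_R$. Thus \eqref{enough} holds and Proposition~\ref{glue} applies.
\end{proof}

\section{Drifted Brownian Motion Examples}\label{ex-sec}
We now specialize to the two models of \cite{hsz:example}. Both have $\mu=-1$, $c_0(x)=2|x|$ and $c_1(y,z)=k_1+(z-y)$. The deterministic model has $\sigma=0$ and the Brownian model has $\sigma=1$. The first example determines how small the orders in Remark 2.2 of that paper have to be.

\begin{prop}\label{size}
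Let $q:[0,\infty)\to(0,\infty)$ be nonincreasing and let $\Gamma=\{(y,z):z-y\ge q(|y|)\}$.
\begin{description}
\item[(a)] In the deterministic model, $\Gamma$ is an escape route if and only if $\liminf_{x\to\infty}xq(x)<\infty$.
\item[(b)] In the Brownian model, $\Gamma$ is an escape route if and only if $q(x)\to0$ as $x\to\infty$.
\end{description}
\end{prop}

\begin{proof}
As $|y|\to\infty$, $G(y+q(|y|))-G(y)\sim2|y|q(|y|)$. Hence (C) is equivalent to the condition in (a), and Theorem~\ref{det} proves (a).

If $q\ge q_0>0$, then (C) fails and \eqref{weights} gives $N(x)\le x/q_0$, so $D(\infty)<\infty$. Suppose instead that $q(x)\to0$, and let $\delta>0$. For all large $y$, the order $(y,y+\delta)$ belongs to $\Gamma$ and has a window of length at most $2\delta$. Thus $\liminf_{x\to\infty}N(x)/x\ge1/(2\delta)$. Since $\delta$ is arbitrary, $D(\infty)=\infty$. Theorem~\ref{main}(a) now proves (b).
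\end{proof}

In the Brownian model, the spacing of the orders matters as well as their size. The next example has about $x^\alpha$ reorder points below level $x$.

\begin{prop}\label{power}
For $\alpha>0$ and $\beta\ge0$, let
$$\Gamma=\big\{(y,y+y^{-\beta}):y=n^{1/\alpha},\ n\in\NN\big\},\qquad\gamma=\min\big\{\beta,\ \alpha-1+(2\beta-1)^+\big\}.$$
\begin{description}
\item[(a)] In the deterministic model, $\Gamma$ is an escape route if and only if $\beta\ge1$.
\item[(b)] In the Brownian model, $\Gamma$ is an escape route if and only if $\beta\ge1$ or $\gamma>0$.
\item[(c)] In the Brownian model with $\beta<1$ and $\gamma>0$, some finite-cost policy loses mass along $\Gamma$ below $\ell(\cdot)$ if and only if $\limsup_{t\to\infty}\ell(t)/t^{1/\gamma}>0$.
\end{description}
\end{prop}

\begin{proof}
Write $\asymp$ for equality up to positive constant factors. On $\Gamma$ we have $G(z)-G(y)\asymp y^{1-\beta}$, so (C) holds exactly when $\beta\ge1$.

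Let $\beta<1$, put $\omega=(2\beta-1)^+$, and consider the orders with $y\in[x,2x]$ for large $x$. Their number is $\asymp x^\alpha$ and their spacing is $\asymp x^{1-\alpha}$. Each has margin $\asymp x^{\beta-1}$, weight $\asymp x^\omega$ and window length $\asymp x^{\omega-\beta}=O(1)$. The heaviest packing formed from these orders therefore has weight
$$\asymp x^\omega\min\{x^\alpha,\ x^{1+\beta-\omega}\}=x^{1+\gamma}.$$
Since $1+\gamma>0$, summing over dyadic intervals gives $N(x)\asymp x^{1+\gamma}$ for large $x$. Thus $D$ is bounded if $\gamma\le0$, while $D(\ell)\asymp\ell^\gamma$ for large $\ell$ if $\gamma>0$. The assertions follow from Theorems~\ref{det} and \ref{main}.
\end{proof}

For reorder points at the integers, $\alpha=1$, and the critical exponent drops from $1$ in the deterministic model to $\frac12$ in the Brownian model. No mass can escape at $\beta=\frac12$. For $\frac12<\beta<1$, the levels needed are of order $t^{1/(2\beta-1)}$, far above the levels of order $\sqrt t$ in the original example.

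\begin{rem}[Final Comments]
The exponent $\frac12$ is caused by the fluctuations of demand, and randomized ordering alone cannot produce it. To see this, let $\sigma=0$ but allow randomized policies. Lemma~\ref{ito} then holds without the monotonicity requirement on $\phi+\epsilon G$. For $\alpha=1$ and $\beta<1$, let $\phi=n^\beta$ on $[n,n+n^{-\beta})$ for all sufficiently large $n$, and let $\phi=0$ elsewhere. This function satisfies $\phi\le\epsilon h$, \eqref{counts} and $\int_0^x\phi\le h(x)$. The proof of Proposition~\ref{necessity} then shows that no mass is lost.

The two mechanisms also differ along sample paths. In the ladder policies $\sum_jp_j<\infty$, so almost every path eventually follows the $(0,1)$ policy and places all of its orders in a bounded set. The loss of mass appears only after expectations are taken.

Finally, Condition~\ref{cond}(c) was used only to bound the proportional cost of a ladder in Proposition~\ref{ladder}. Without it, the conditions in Theorem~\ref{main}(a) and (c) remain necessary. We do not claim that they remain sufficient, although Corollary~\ref{moq} shows that the condition in (a) does so for orders of unit size.
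\end{rem}

\end{document}
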